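\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\dnrm}[1]{\|#1\|_{\star}}
\newcommand{\tnrm}[2]{\|#1\|^{\mathrm{top}}_{#2}}
\newcommand{\snrm}[2]{\|#1\|^{\mathrm{sp}}_{#2}}

\title{Capra-Convexity of the $\ell_0$ Pseudonorm\\ by Deleting One Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The $\ell_0$~pseudonorm of a vector is the size of its support. Chancelier and
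  De~Lara proved that every finite nondecreasing function of~$\ell_0$ equals its
  Capra-biconjugate, provided that the source norm and the dual norm are
  orthant-strictly monotonic. We give a direct proof of a few lines: set one
  coordinate to zero, first in a vector and then in a linear form that supports
  the unit ball at that vector. The resulting inequality has three uses. First,
  it gives an explicit Capra-subgradient, hence the theorem, which we extend to
  functions taking the value~$+\infty$. Second, it gives the convex
  factorization and the variational formula for~$\ell_0$. Third, it leads to an
  exact description of the norms for which $\ell_0$ is Capra-convex.
\end{abstract}

\section{Introduction}

The sparsity of a vector of~$\RR^d$ is measured by the size of its support, known
as its \emph{$\ell_0$~pseudonorm}. The Fenchel biconjugate of this function is
zero. Chancelier and De~Lara discovered that nothing is lost under biconjugation
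if the scalar product is first divided by a suitable norm of the primal vector.
This gives the \emph{Capra} (constant along primal rays)
coupling~\cite{CDL-hidden,CDL-capra}. They treated the Euclidean norm
in~\cite{CDL-hidden}. The main theorem of~\cite{CDL-main} covers every norm that
is orthant-strictly monotonic together with its dual, and every finite
nondecreasing function of~$\ell_0$.

The proof in~\cite{CDL-main} starts from a full description of the
Capra-subdifferential, obtained in~\cite{CDL-capra} in terms of normal cones to
the balls of the coordinate-$k$ norms. It identifies the duals of these norms with
top-$k$ norms, using results of Gries~\cite{Gries} and of Marques de S\'a and
Sodupe~\cite{MS}. It then proves a chain of strict inequalities between top-$k$
norms (on this subject, see also~\cite{CDL-osm}), and finally studies a maximum
over~$k$ along a ray. The extension to functions of the support
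in~\cite{CDL-support} follows the same route, with norms indexed by subsets. For
$\ell_p$ norms, the Capra-subdifferential is computed in~\cite{LCD}, where
Capra-convexity is quoted from~\cite{CDL-main}. We know of no other proof of the
general theorem.

In this paper, we prove Capra-convexity without any of these steps. The argument
consists of Lemma~\ref{le:gap} and Proposition~\ref{pr:subgradient}. It involves
no auxiliary norm, and its only outside ingredient is the existence of a
supporting hyperplane to the unit ball. Two ideas are taken
from~\cite{CDL-main}: the subgradient is a large multiple of a vector~$y$ dual to
the given vector~$x$, and strict monotonicity prevents $y$ from vanishing on the
support of~$x$ \cite[Proposition~2 and \S A.2]{CDL-main}. The simplification is
to check the subgradient inequality directly. A vector sparser than~$x$ vanishes
at some index of the support of~$x$, and this single index provides the required
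margin.

Here is the plan. Sect.~\ref{se:capra} contains the definitions and the whole
proof of the main theorem. Sect.~\ref{se:variational} derives the two other main
results of~\cite{CDL-main}, namely convex factorization and the variational
formula. Neither section depends on the appendices. Appendix~\ref{ap:norms}
determines all the norms that make $\ell_0$ Capra-convex, and
Appendix~\ref{ap:expressions} recovers the known expressions of the convex factor.

\section{Capra-convexity of nondecreasing functions of the $\ell_0$ pseudonorm}
\label{se:capra}

We fix notation for the Capra conjugacy in~\S\ref{ss:background}. The assumptions
on the norm, and the one inequality that we draw from them, are
in~\S\ref{ss:norms}. The main theorem follows in~\S\ref{ss:main}.

\subsection{Background on the Capra conjugacy}
\label{ss:background}

Let $d\geq 1$ and let $\scal{\cdot}{\cdot}$ be the usual scalar product
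on~$\RR^d$. We fix a norm~$\nrm{\cdot}$, the \emph{source norm}, with unit
ball~$\Ball$, unit sphere~$\Sph$ and dual norm
$\dnrm{y}=\max_{x\in\Ball}\scal{x}{y}$. Since $\Ball$ has a supporting hyperplane
at each boundary point, every $x\in\Sph$ has a \emph{norming vector}, that is, a
vector~$y$ with
\[
  \scal{x}{y}=\dnrm{y}=1 .
\]

We write $\supp x=\{j : x_j\neq 0\}$ and $\ell_0(x)=|\supp x|$. A function~$f$
on~$\RR^d$ is \emph{support-monotone} if $\supp x\subset\supp z$ implies
$f(x)\leq f(z)$. Such a function is smallest at~$0$. The main example is
$f=\varphi\circ\ell_0$ with $\varphi$ nondecreasing.

\begin{definition}[\cite{CDL-capra}]
  Put $n(x)=x/\nrm{x}$ for $x\neq0$, and $n(0)=0$. The \emph{Capra coupling} is
  $c(x,y)=\scal{n(x)}{y}$. The conjugate and the biconjugate of
  $f:\RR^d\to[-\infty,+\infty]$ are
  \[
    f^{c}(y)=\sup_{z\in\RR^d}\bigl(c(z,y)-f(z)\bigr),
    \qquad
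    f^{cc'}(x)=\sup_{y\in\RR^d}\bigl(c(x,y)-f^{c}(y)\bigr).
  \]
  The function~$f$ is \emph{Capra-convex} if $f^{cc'}=f$. Its
  \emph{Capra-subdifferential} at~$x$ is
  $\partial_c f(x)=\{y : f^c(y)=c(x,y)-f(x)\}$.
\end{definition}

Taking $z=x$ in the first supremum shows that $f^{cc'}\leq f$. Taking
$y\in\partial_c f(x)$ in the second then shows that
\begin{equation}
  \partial_c f(x)\neq\emptyset \implies f^{cc'}(x)=f(x).
  \label{eq:exact}
\end{equation}
When $f$ has finite values, the definition of $\partial_c f$ reads
\begin{equation}
  y\in\partial_c f(x) \iff f(x)-f(z)\leq c(x,y)-c(z,y),\quad\forall z\in\RR^d .
  \label{eq:subgradient}
\end{equation}

\subsection{Orthant-strictly monotonic norms and a gap inequality}
\label{ss:norms}

\begin{definition}[\cite{GS,CDL-main}]
  Write $x\preceq x'$ if $|x_i|\leq|x'_i|$ and $x_ix'_i\geq0$ for all~$i$. A norm
  is \emph{orthant-monotonic} if $x\preceq x'$ implies $\nrm{x}\leq\nrm{x'}$. It
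  is \emph{orthant-strictly monotonic} if, moreover, this inequality is strict
  whenever $x\neq x'$.
\end{definition}

For $K\subset\{1,\dots,d\}$, let $x_K$ be the vector~$x$ with its coordinates
outside~$K$ set to zero. Let $x_{-j}$ be the vector~$x$ with its $j$th coordinate
set to zero. An orthant-monotonic norm satisfies $\nrm{x_K}\leq\nrm{x}$, and an
orthant-strictly monotonic norm satisfies
\begin{equation}
  x_j\neq0 \implies \nrm{x_{-j}}<\nrm{x}.
  \label{eq:delete}
\end{equation}

\begin{lemma}
  \label{le:gap}
  Assume that $\nrm{\cdot}$ and $\dnrm{\cdot}$ are orthant-strictly monotonic.
  Let $y$ be a norming vector of $x\in\Sph$, and put
  $\theta=\max_{j\in\supp x}\dnrm{y_{-j}}$. Then $0\leq\theta<1$ and, for all
  $z\in\RR^d$,
  \begin{equation}
    \supp x\not\subset\supp z \implies c(z,y)\leq\theta .
    \label{eq:gap}
  \end{equation}
\end{lemma}

\begin{proof}
  Let $j\in\supp x$. By~\eqref{eq:delete} for the source norm,
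  \[
    1-x_jy_j=\scal{x_{-j}}{y}\leq\nrm{x_{-j}}<1 .
  \]
  Thus $y_j\neq0$, and \eqref{eq:delete} for the dual norm gives
  $\dnrm{y_{-j}}<1$. Hence $\theta<1$. If $z_j=0$ for some $j\in\supp x$, then
  $c(z,y)=\scal{n(z)}{y_{-j}}\leq\dnrm{y_{-j}}\leq\theta$.
\end{proof}

\subsection{Capra-subgradients and Capra-convexity}
\label{ss:main}

As in exact penalization, we now scale~$y$ until the gap $1-\theta$ outweighs any
possible decrease of the function.

\begin{proposition}
  \label{pr:subgradient}
  Assume that $\nrm{\cdot}$ and $\dnrm{\cdot}$ are orthant-strictly monotonic,
  and let $f:\RR^d\to\RR$ be support-monotone. Then $0\in\partial_c f(0)$. For
  $x\neq0$, let $y$ be any norming vector of~$n(x)$, with $\theta$ as in
  Lemma~\ref{le:gap}. Then
  \[
    \lambda y\in\partial_c f(x)
    \quad\text{for all}\quad
    \lambda\geq\frac{f(x)-f(0)}{1-\theta}.
  \]
  In particular, $f$ is Capra-convex.
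\end{proposition}

\begin{proof}
  As $f$ is smallest at~$0$, we have $0\in\partial_c f(0)$ and $\lambda\geq0$.
  For $x\neq0$, by~\eqref{eq:subgradient}, we must check that
  \[
    f(x)-f(z)\leq\lambda\bigl(1-c(z,y)\bigr),\quad\forall z\in\RR^d .
  \]
  If $\supp x\subset\supp z$, the left side is nonpositive, and the right side is
  nonnegative because $c(z,y)\leq\dnrm{y}=1$. Otherwise, \eqref{eq:gap} gives
  \[
    f(x)-f(z)\leq f(x)-f(0)\leq\lambda(1-\theta)\leq\lambda\bigl(1-c(z,y)\bigr).
  \]
  Capra-convexity follows from~\eqref{eq:exact}.
\end{proof}

This already proves the extension to functions of the support
\cite[Theorem~6]{CDL-support}. The main theorem of~\cite{CDL-main} also includes a
formula for the conjugate. We did not need it above, but we prove it so as to
obtain the complete statement. It is expressed with the following norms, which
generalize those of~\cite{AFS}.

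\begin{definition}[\cite{CDL-main}]
  For $1\leq k\leq d$, the \emph{generalized top-$k$ dual norm} is
  $\tnrm{y}{k}=\max_{|K|\leq k}\dnrm{y_K}$. The norm dual to it is the
  \emph{generalized $k$-support dual norm}~$\snrm{\cdot}{k}$. We set
  $\tnrm{\cdot}{0}=0$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{CDL-main}}]
  \label{th:main}
  Let $\varphi:\{0,\dots,d\}\to\RR$.
  \begin{enumerate}
  \item[(a)] If $\nrm{\cdot}$ is orthant-monotonic, then
    $(\varphi\circ\ell_0)^c=\max_{0\leq k\leq d}\bigl(\tnrm{\cdot}{k}-\varphi(k)\bigr)$.
  \item[(b)] If $\nrm{\cdot}$ and $\dnrm{\cdot}$ are orthant-strictly monotonic
    and $\varphi$ is nondecreasing, then
    $(\varphi\circ\ell_0)^{cc'}=\varphi\circ\ell_0$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (a) Grouping the vectors~$z$ by the value of $\ell_0(z)$, it suffices to show
  that
  \[
    \sup_{\ell_0(z)=k}c(z,y)=\tnrm{y}{k}.
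  \]
  Both sides vanish if $k=0$ or $y=0$, so we exclude these cases. If $K=\supp z$
  has $k$~elements, then $c(z,y)=\scal{n(z)}{y_K}\leq\tnrm{y}{k}$. Conversely,
  choose $K$ with $|K|\leq k$ and $u\in\Ball$ such that
  $\tnrm{y}{k}=\scal{u}{y_K}=\scal{u_K}{y}$. This number is positive, so
  $u_K\neq0$. As $\nrm{u_K}\leq1$, we get $c(u_K,y)\geq\tnrm{y}{k}$. Finally,
  $u_K$ is a limit of vectors with exactly $k$ nonzero coordinates, and
  $c(\cdot,y)$ is continuous at~$u_K$.

  (b) This is Proposition~\ref{pr:subgradient} with $f=\varphi\circ\ell_0$.
\end{proof}

The case of infinite values is raised as a question in~\cite[\S2.3]{CDL-main}. It
requires no new assumption on the norm.

\begin{corollary}
  If $\nrm{\cdot}$ and $\dnrm{\cdot}$ are orthant-strictly monotonic, then every
  support-monotone function $f:\RR^d\to\RR\cup\{+\infty\}$ is Capra-convex.
\end{corollary}

\begin{proof}
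  For $m\in\RR$, the function $f_m=\min(f,m)$ is finite and support-monotone.
  Biconjugation preserves order, so $f\geq f^{cc'}\geq f_m^{cc'}=f_m$. Let
  $m\to+\infty$.
\end{proof}

A function that takes the value~$-\infty$ has biconjugate identically~$-\infty$,
so it is Capra-convex only if it is constant.

\section{Convex factorization and variational formula}
\label{se:variational}

Throughout this section, $\nrm{\cdot}$ and $\dnrm{\cdot}$ are orthant-strictly
monotonic, $\varphi:\{0,\dots,d\}\to\RR$ is nondecreasing, and
$f=\varphi\circ\ell_0$. In~\S\ref{ss:factorization}, we read the convex
factorization off Theorem~\ref{th:main}, as is done in~\cite{CDL-main}.
In~\S\ref{ss:formula}, we obtain the variational formula straight from
Lemma~\ref{le:gap}, without any conjugacy.

\subsection{Convex factorization}
\label{ss:factorization}

Let $g^\star(x)=\sup_y(\scal{x}{y}-g(y))$ denote the Fenchel conjugate. The
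Fenchel--Moreau theorem states that $g^{\star\star}=g$ if $g$ is proper, convex
and lower semicontinuous (lsc) \cite[Section~12]{Rockafellar}.

\begin{proposition}[{\cite[\S3.1]{CDL-main}}]
  The function $\cL=(f^c)^\star$ is proper convex lsc, and $f=\cL\circ n$. For
  $x\in\Sph$, we have $f(x)=\cL(x)$ and $\partial_c f(x)=\partial\cL(x)$, where
  $\partial$ is the subdifferential of convex analysis.
\end{proposition}

\begin{proof}
  The function~$f^c$ is convex lsc, as a supremum of affine functions. It is
  finite, since $-f(0)\leq f^c\leq\dnrm{\cdot}-f(0)$. Hence $\cL$ is convex lsc,
  never equals~$-\infty$, and satisfies $\cL^\star=f^c$. By definition
  $\cL\circ n=f^{cc'}$, which equals~$f$ by Theorem~\ref{th:main}; in particular,
  $\cL$ is proper. For $x\in\Sph$, the equations
  $\cL^\star(y)=\scal{x}{y}-\cL(x)$ and $f^c(y)=c(x,y)-f(x)$, which define the two
  subdifferentials, agree term by term.
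\end{proof}

\subsection{Variational formula}
\label{ss:formula}

\begin{theorem}[{\cite[\S3.2]{CDL-main}}]
  For $x\neq0$ and $l=\ell_0(x)$, we have
  \[
    \varphi(l)=\frac{1}{\nrm{x}}
    \min\Bigl\{\sum_{k=1}^d\varphi(k)\snrm{x^{(k)}}{k} \;:\;
    \sum_{k=1}^d x^{(k)}=x,\ \ \sum_{k=1}^d\snrm{x^{(k)}}{k}\leq\nrm{x}\Bigr\},
  \]
  where $x^{(1)},\dots,x^{(d)}$ range over~$\RR^d$. A minimizer is given by
  $x^{(l)}=x$ and $x^{(k)}=0$ for $k\neq l$.
\end{theorem}

\begin{proof}
  By homogeneity, we may assume that $x\in\Sph$. Take $y$ and $\theta$ as in
  Lemma~\ref{le:gap}. The dual norm is orthant-monotonic, so $\tnrm{y}{k}\leq1$
  for all~$k$. A set~$K$ with $|K|<l$ misses some $j\in\supp x$, whence
  $\dnrm{y_K}\leq\dnrm{y_{-j}}\leq\theta$. Thus $\tnrm{y}{k}\leq\theta$ for $k<l$.

  Consider a feasible decomposition, and put $a_k=\snrm{x^{(k)}}{k}$. Then
  \[
    1=\sum_{k}\scal{x^{(k)}}{y}
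    \leq\theta\sum_{k<l}a_k+\sum_{k\geq l}a_k
    \leq 1-(1-\theta)\sum_{k<l}a_k .
  \]
  This forces $a_k=0$ for $k<l$, and $\sum_{k\geq l}a_k=1$. The cost
  $\sum_k\varphi(k)a_k$ is therefore at least~$\varphi(l)$.

  For every $v\in\RR^d$, we have
  $\scal{x}{v}=\scal{x}{v_{\supp x}}\leq\tnrm{v}{l}$, so $\snrm{x}{l}\leq1$.
  Hence the proposed minimizer is feasible. By the previous paragraph it has
  $a_l=1$, so its cost is~$\varphi(l)$.
\end{proof}

\section{Conclusion}

The three main results of~\cite{CDL-main} come from a single fact: a linear form
that supports the unit ball at~$x$ stays uniformly below its maximum on the unit
vectors that miss part of the support of~$x$. Under orthant-strict monotonicity,
this follows by deleting one coordinate in the primal vector and in the dual
vector. The resulting subgradients are explicit. For the $\ell_p$ norm with
$1<p<\infty$ and for $x\in\Sph$, one has
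$y_j=\operatorname{sign}(x_j)|x_j|^{p-1}$ and $\theta=(1-\mu^p)^{1-1/p}$, where
$\mu$ is the smallest nonzero~$|x_j|$. The method exhibits only part of the
Capra-subdifferential; descriptions of the whole set are
in~\cite{CDL-capra,LCD}.

\appendix

\section{Source norms for which the $\ell_0$ pseudonorm is Capra-convex}
\label{ap:norms}

Proposition~\ref{pr:subgradient} uses the assumptions on the norm only through the
existence of $\theta<1$ satisfying~\eqref{eq:gap}. This leads to a necessary and
sufficient condition.

\begin{proposition}
  For an arbitrary source norm, the following are equivalent.
  \begin{enumerate}
  \item[(i)] The two endpoints of any segment contained in~$\Sph$ have the same
    support.
  \item[(ii)] Every support-monotone $f:\RR^d\to\RR$ has a nonempty
    Capra-subdifferential at every point.
  \item[(iii)] The function~$\ell_0$ is Capra-convex.
  \item[(iv)] The function~$\ell_0$ agrees on~$\Sph$ with a convex function.
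  \end{enumerate}
\end{proposition}

\begin{proof}
  (i)$\Rightarrow$(ii). Let $y$ be a norming vector of $x\in\Sph$. The set
  \[
    C=\{z\in\Sph\cup\{0\} : z_j=0\text{ for some }j\in\supp x\}
  \]
  is compact and contains~$0$. Suppose that $\scal{z}{y}=1$ for some $z\in C$.
  Then every $w\in[x,z]$ satisfies $1=\scal{w}{y}\leq\nrm{w}\leq1$, so
  $[x,z]\subset\Sph$, which contradicts~(i). Hence \eqref{eq:gap} holds with
  $\theta=\max_{z\in C}\scal{z}{y}<1$, and the proof of
  Proposition~\ref{pr:subgradient} applies unchanged.

  (ii)$\Rightarrow$(iii) follows from~\eqref{eq:exact}. For
  (iii)$\Rightarrow$(iv), take the convex function $(\ell_0^c)^\star$.

  (iv)$\Rightarrow$(i). Let $[x,z]\subset\Sph$ and $U=\supp x\cup\supp z$. For all
  but finitely many $t\in(0,1)$, the support of $tx+(1-t)z$ is~$U$. For such
  a~$t$, convexity gives $|U|\leq t|\supp x|+(1-t)|\supp z|$. This forces
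  $\supp x=U=\supp z$.
\end{proof}

For $d\geq2$, condition~(i) fails for the $\ell_1$ norm on $[e_1,e_2]$ and for the
$\ell_\infty$ norm on $[e_1,e_1+e_2]$, where $(e_i)$ is the canonical basis. That
$\ell_0$ is not Capra-convex for these two norms was shown
in~\cite[Theorem~4]{LCD}. Condition~(i) holds for every strictly convex norm; for
such norms, indicator functions were treated in~\cite{CDL-capra} and
\cite[Corollary~2.5]{CDLR}.

Condition~(i) is strictly weaker than the assumption of
Theorem~\ref{th:main}(b). Indeed, the norm $\nrm{\cdot}_1+\nrm{\cdot}_2$
on~$\RR^2$ is strictly convex, while its dual norm equals~$1$ at both $(2,0)$ and
$(2,1)$, in violation of~\eqref{eq:delete}.

\section{Expressions for the convex factor}
\label{ap:expressions}

For completeness, we derive the expressions of~$\cL$ listed
in~\cite[\S3.1]{CDL-main}, which go back to \cite[Proposition~4.5]{CDL-capra}. Let
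$\Ball_k$ and $\Sph_k$ be the unit ball and sphere of~$\snrm{\cdot}{k}$, with
$\Ball_0=\Sph_0=\{0\}$. Let $\Delta$ be the set of probability vectors
$(\lambda_0,\dots,\lambda_d)$, and set $\min\emptyset=+\infty$.

\begin{proposition}
  Let $\nrm{\cdot}$ be orthant-monotonic, let $\varphi:\{0,\dots,d\}\to\RR_+$
  satisfy $\varphi(0)=0$, and put $f=\varphi\circ\ell_0$ and $\cL=(f^c)^\star$.
  Let $(A_k)$ be either of the families $(\Ball_k)$ and $(\Sph_k)$. Then $\cL$ is
  the largest convex lsc minorant of $g_A(x)=\min\{\varphi(k):x\in A_k\}$.
  Moreover $\cL=M_A=M$, where
  \begin{align*}
    M_A(x)&=\min\Bigl\{\sum_{k=0}^d\lambda_k\varphi(k) :
            \lambda\in\Delta,\ x\in\sum_{k=0}^d\lambda_kA_k\Bigr\},\\
    M(x)&=\min\Bigl\{\sum_{k=1}^d\varphi(k)\snrm{x^{(k)}}{k} :
          \sum_{k=1}^dx^{(k)}=x,\ \sum_{k=1}^d\snrm{x^{(k)}}{k}\leq1\Bigr\}.
  \end{align*}
\end{proposition}

\begin{proof}
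  A norm is the dual of its dual norm, so
  $\max_{x\in A_k}\scal{x}{y}=\tnrm{y}{k}$. By Theorem~\ref{th:main}(a),
  \[
    g_A^\star=M_A^\star=\max_{0\leq k\leq d}\bigl(\tnrm{\cdot}{k}-\varphi(k)\bigr)=f^c .
  \]
  Thus $\cL=g_A^{\star\star}=M_A^{\star\star}$. As $g_A$ is proper and
  nonnegative, $g_A^{\star\star}$ is its largest convex lsc minorant
  \cite[Section~12]{Rockafellar}.

  Next, $M\leq M_{\Ball}\leq M_{\Sph}\leq M$. For the first inequality, if
  $x=\sum_k\lambda_kb_k$ with $b_k\in\Ball_k$, take $x^{(k)}=\lambda_kb_k$ and use
  $\varphi\geq0$. The second holds because $\Sph_k\subset\Ball_k$. For the third,
  take $\lambda_k=\snrm{x^{(k)}}{k}$ for $k\geq1$ and
  $\lambda_0=1-\sum_{k\geq1}\lambda_k$.

  Finally, $M$ minimizes a continuous convex function over the fibers of a linear
  map within a nonempty compact convex set. It is therefore proper convex lsc, and
  $M=M^{\star\star}=\cL$.
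\end{proof}

\end{document}
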